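\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ones}{\mathbf 1}

\begin{document}

\title{Almost Global Synchronization of Coupled Oscillators:\\
A Short Proof under Convergence and a Counterexample without It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ identical oscillators on a connected graph, with symmetric, odd, $C^1$ coupling functions that increase up to a phase difference $b\le\pi/(N-1)$ and decrease from there to $\pi$. A theorem of Mallada and Tang states that almost every initial condition synchronizes in phase. This paper has three results. First, under exactly these hypotheses, we give a one-page proof that the in-phase set is asymptotically stable, that every other equilibrium is unstable, and that only a null set of initial conditions converges to those other equilibria. No invariant manifold theorem is used. Second, the stated theorem therefore holds if and only if almost every trajectory converges. This is the case for analytic couplings, and for arbitrary $C^1$ couplings with almost every choice of edge gains. Finally, the convergence condition cannot be removed: the theorem as originally stated is false. We construct $60$ oscillators, with $C^\infty$ edge-dependent couplings satisfying its hypotheses, for which an open set of initial conditions never synchronizes in phase.
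\end{abstract}

\maketitle

\section{Introduction}

Identical oscillators with sine coupling can lock out of phase when their graph is sparse. Sarlette and Sepulchre \cite{SS} showed how to destabilize such states by reshaping the coupling so that it increases only on a short arc. Mallada and Tang \cite{MT} extended this idea to a family $\mathcal F_b$ of $C^1$ functions, chosen separately on each edge. Their main theorem, Proposition 1 of \cite{MT}, asserts that for $b\le\pi/(N-1)$ the in-phase set is almost globally asymptotically stable on every connected graph. By their definition, the initial conditions that do not end up in phase have measure zero.

A proof of such a statement has to deal with three issues: \emph{instability}, \emph{escape} and \emph{convergence}.

\begin{itemize}
\item Instability (\emph{which equilibria repel}, Section \ref{ssec:local}): Building on \cite{MP}, the proof in \cite{MT} combines a cut criterion, an induction over partitions and a case analysis on a half circle. Similar arguments appear in \cite{GLPR} and \cite[Theorem 6]{CRMB}. We keep the cut vector and the bound $(N-1)b\le\pi$ of \cite{MT}. A single identity replaces the half-circle analysis, and it also gives the stability of the in-phase set.

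\item Escape (\emph{how many trajectories reach them}, Section \ref{ssec:global}): No argument for the measure-zero assertion is given in \cite{MT}. The shortest complete treatments that we know \cite{GLPR,CRMB} concern one analytic coupling function and invoke the center-stable manifold theorem \cite[Theorem III.7]{Shub}. The recent saddle avoidance theorem of \cite{MB} constructs invariant Lipschitz graphs instead. We need only one differential inequality and Fubini's theorem.

\item Convergence (\emph{whether trajectories settle}, Sections \ref{ssec:conv} and \ref{sec:counter}): LaSalle's principle, used in \cite{MT}, brings a trajectory to the \emph{set} of equilibria but not to a point, as noted in \cite{GMT}. Freeman \cite{Freeman} showed that, in a general dynamical system, a set of exponentially unstable equilibria can be an attractor. Later work on oscillators uses generic parameters \cite{MFT,GMT} or analyticity \cite{GLPR,CRMB}. We show that the difficulty really occurs within $\mathcal F_b$.
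\end{itemize}

We therefore do not prove the theorem of \cite{MT} in its literal form, because that form is false (Proposition \ref{prop:counter}). We prove it for all the graphs, couplings and values of $b$ allowed in \cite{MT}, with one added condition that is necessary as well as sufficient: almost every trajectory converges (Proposition \ref{prop:main}). We know of no earlier counterexample in this class.

Section \ref{sec:model} fixes the model. Section \ref{sec:main} contains the short proof and gives sufficient conditions for convergence. Section \ref{sec:counter} describes the counterexample, and Section \ref{sec:conclusion} concludes. The counterexample is verified in the Appendix, on which Section \ref{sec:main} does not depend.

\section{Coupled Oscillators}\label{sec:model}

Let $G$ be a connected undirected graph with $N\ge2$ vertices, and let $\mathcal N_i$ be the set of neighbors of $i$. After absorbing the coupling strength into time, the phases $\phi$ on the torus $\mathcal T^N$ obey
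\begin{equation}\label{eq:model}
\dot\phi_i=\sum_{j\in\mathcal N_i}f_{ij}(\phi_j-\phi_i),\qquad f_{ij}=f_{ji}\in\mathcal F_b .
\end{equation}
Here $b\in(0,\pi)$, and $\mathcal F_b$ consists of the odd, $2\pi$-periodic, $C^1$ functions with $f'>0$ on $(0,b)$ and $f'<0$ on $(b,2\pi-b)$. Such a function vanishes at $0$ and $\pi$ and is positive in between. Hence
\begin{equation}\label{eq:sign}
\theta f(\theta)\ge0\ \text{ for }|\theta|\le\pi,\qquad \theta f(\theta)>0\ \text{ for }0<|\theta|<\pi .
\end{equation}

The \textbf{in-phase set} $E_{\ones}$ consists of the states whose phases are all equal. It is \textbf{almost globally asymptotically stable} if it is Lyapunov stable and attracts the trajectories of almost all initial conditions. A trajectory \textbf{converges} if it tends to a single point, which is then an equilibrium.

\section{Effect of Topology and Coupling}\label{sec:main}

\subsection{Preliminaries}

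Lift the phases to $x\in\R^N$ and write \eqref{eq:model} as $\dot x=F(x)$. The field $F$ has a bounded, continuous and symmetric Jacobian $DF$. In particular, its flow exists for all positive and negative times and consists of Lipschitz maps. Collecting the two contributions of each edge gives, for all $y\in\R^N$,
\begin{align}
y^TF(x)&=-\sum_{ij\in E(G)}(y_j-y_i)\,f_{ij}(x_j-x_i),\label{eq:first}\\
y^TDF(x)\,y&=-\sum_{ij\in E(G)}(y_j-y_i)^2f'_{ij}(x_j-x_i).\label{eq:second}
\end{align}
Taking $y=\ones$ in \eqref{eq:first} shows that the mean $\bar x$ of the coordinates is conserved. We will also take $y=x$, as in the usual disagreement argument for consensus \cite{OSM}.

\subsection{Local Stability Analysis}\label{ssec:local}

\begin{claim}\label{cl:direction}
If $b\le\pi/(N-1)$ and $x$ is an equilibrium that is not in phase, then $y^TDF(x)y>0$ for some $y$.
\end{claim}

\begin{proof}
Call an edge \emph{short} if its two phases are within distance $b$ on the circle. Suppose the short edges contain a spanning tree. Choose the lift so that $|x_j-x_i|\le b$ along the tree. Then all differences are at most $(N-1)b\le\pi$. By \eqref{eq:sign}, every term of
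\[
0=-x^TF(x)=\sum_{ij\in E(G)}(x_j-x_i)f_{ij}(x_j-x_i)
\]
is nonnegative, hence zero. This forces $x_i=x_j$ along the tree, so $x$ is in phase, contrary to assumption.

Thus the short edges form a disconnected graph on the $N$ vertices. Let $y$ be the indicator vector of one component. Some edge of $G$ leaves this component, and every such edge has $f'_{ij}<0$. So \eqref{eq:second} is positive.
\end{proof}

\subsection{Almost Global Stability}\label{ssec:global}

The next claim takes the place of the center-stable manifold theorem. Its quadratic form is the classical instability function of Lyapunov and Chetaev \cite{Khalil}. We apply it to the difference of two solutions, as one does with the cone conditions of invariant manifold theory.

\begin{claim}\label{cl:null}
If $y^TDF(x^*)y>0$ for some $y$, then there is a closed ball $B$ about $x^*$ such that the set $T$ of initial conditions whose trajectories stay in $B$ for all $t\ge0$ has measure zero.
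\end{claim}

\begin{proof}
Put $A=DF(x^*)$. Choose $\mu>0$, not an eigenvalue of $A$, so small that $M=A-\mu I$ satisfies $y^TMy>0$. Since $M$ is invertible, $|Mu|\ge\eta|u|$ for some $\eta>0$ and all $u$. Take $B$ so small that $\|DF-A\|\le\eta$ on $B$.

The difference $u$ of two trajectories in $B$ satisfies $\dot u=Au+r$ with $|r|\le\eta|u|\le|Mu|$. Therefore
\[
\frac12\frac{d}{dt}\,u^TMu=(Mu)^T(\mu u+Mu+r)\ge\mu\,u^TMu .
\]
If $u(0)$ were a nonzero multiple of $y$, then $u^TMu$ would start positive and grow without bound, which is impossible in $B$. So each line parallel to $y$ meets the closed set $T$ at most once. By Fubini's theorem, $T$ is null.
\end{proof}

\begin{proposition}[Almost global stability under convergence]\label{prop:main}
Let $G$ be connected, $f_{ij}\in\mathcal F_b$ and $b\le\pi/(N-1)$. Then:
\begin{itemize}
\item[(a)] $E_{\ones}$ is asymptotically stable, and every other equilibrium is linearly unstable.
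\item[(b)] The initial conditions whose trajectories converge to a point outside $E_{\ones}$ form a null set.
\item[(c)] $E_{\ones}$ is almost globally asymptotically stable if and only if almost every trajectory converges.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $0<|x-\bar x\ones|<\pi/2$, all differences are less than $\pi$ in absolute value and some edge has a nonzero difference. By \eqref{eq:sign} and \eqref{eq:first}, $\frac{d}{dt}|x-\bar x\ones|^2=2x^TF(x)<0$. Lyapunov's theorem gives stability and convergence to $\bar x\ones$. The second assertion is Claim \ref{cl:direction}.

(b) By the two claims, each equilibrium outside $E_{\ones}$ is the center of a ball as in Claim \ref{cl:null}. As in \cite{PP}, choose countably many of these balls whose interiors cover all such equilibria. A trajectory converging to one of them lies in one of the corresponding null sets $T$ at some integer time. Its initial condition thus belongs to a countable union of Lipschitz images of null sets.

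(c) One direction follows from (a) and (b). Conversely, a trajectory that approaches $E_{\ones}$ converges, by the proof of (a).
\end{proof}

\subsection{Conditions for Convergence}\label{ssec:conv}

The condition in (c) holds in the usual situations. Case (iii) below adapts the genericity idea of \cite{MFT,GMT}. It shows that any network admitted in \cite{MT} synchronizes almost globally after a suitable, arbitrarily small, change of gains.

\begin{corollary}\label{cor}
Under the hypotheses of Proposition \ref{prop:main}, $E_{\ones}$ is almost globally asymptotically stable in each of the following cases:
\begin{itemize}
\item[(i)] the $f_{ij}$ are real analytic;
\item[(ii)] there are at most countably many equilibria up to rotation;
\item[(iii)] each $f_{ij}$ is replaced by $k_{ij}f_{ij}$, for almost every $k\in(0,\infty)^{E(G)}$.
\end{itemize}
\end{corollary}

\begin{proof}
The system is the gradient flow of $\sum_{ij}\int_0^{\phi_j-\phi_i}f_{ij}$ on $\mathcal T^N$.

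(i) By {\L}ojasiewicz's theorem \cite{Loj}, every gradient trajectory of a real-analytic function on a compact analytic Riemannian manifold converges.

(ii) By LaSalle's principle \cite{Khalil}, the limit set of a trajectory modulo rotation is a connected set of equilibria. Being countable, it is a point. Since $\bar x$ is conserved, the trajectory converges.

(iii) Normalize $x_1=0$. Prescribe the set $Z$ of edges with $x_j-x_i\in\pi\mathbb Z$, together with the values of these differences. There are countably many choices. For each one, $x$ ranges over an open subset of an affine space of dimension $d=N-1-\dim\operatorname{span}\{e_i-e_j:ij\in Z\}$. There $F$ takes values in $Y=\operatorname{span}\{e_i-e_j:ij\in E(G)\setminus Z\}$, and its derivative in $k$ maps onto $Y$. Connectivity gives $\dim Y\ge d$. So the pairs $(x,k)$ with $F=0$ form a $C^1$ manifold of dimension at most $|E(G)|$. Sard's theorem holds for $C^1$ maps in these dimensions. Hence almost every $k$ is a regular value of the projection $(x,k)\mapsto k$ and has a discrete preimage. Now apply (ii).
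\end{proof}

\section{Effect of Non-convergence}\label{sec:counter}

Claim \ref{cl:null} says nothing about a trajectory that keeps drifting along a continuum of unstable equilibria. Such trajectories can fill an open set.

\begin{proposition}[Counterexample]\label{prop:counter}
For every $b\in(0,\pi/59]$ there are a connected graph with $N=60$ vertices and $C^\infty$ functions $f_{ij}\in\mathcal F_b$ such that the trajectories from a nonempty open set stay at a positive distance from $E_{\ones}$ for all $t\ge0$.
\end{proposition}

The construction has three parts. First, a gradient system moves a variable $s$ back and forth forever, more and more slowly. Second, $s$ controls a symmetric linear system that has a positive eigenvalue at every instant. The growing mode changes with $s$, and each mode loses more while it is stable than it gains while it is unstable. A small correction, proportional to $\dot s$, stops the first mode from feeding the others. Third, the whole system is realized on an attracting subspace of an oscillator network.

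\begin{remark}
Smooth gradient flows with non-convergent trajectories are classical \cite{PdM}, and attraction by unstable equilibria is the phenomenon of \cite{Freeman}. The correction term is modeled on transitionless driving \cite{Berry}. The work here lies in combining these effects using only pairwise couplings from $\mathcal F_b$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For couplings in $\mathcal F_b$ with $b\le\pi/(N-1)$, two edge identities and one differential inequality show that almost no trajectory converges to an out-of-phase state. Almost global synchronization is then equivalent to almost-everywhere convergence, which holds for analytic couplings and for generic gains but can fail for smooth couplings. Our counterexample uses different functions on different edges, as \cite{MT} permits. We have not determined whether failure is possible with one common function, or how small $N$ can be.

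\appendix

\section{Proof of Proposition \ref{prop:counter}}

Let $\Phi$ be a smooth function on a Euclidean space. A \emph{$\delta$-path from $z^0$} is a $C^1$ curve, on a time interval starting at $0$, with
\[
|z(0)-z^0|\le\delta,\qquad |\dot z+\nabla\Phi(z)|\le\delta e^{-t}.
\]
We say that $\Phi$ has a \emph{trap of radius $R$} if, for some $z^0$ and $\delta>0$, all $\delta$-paths from $z^0$ stay in $|z|\le R$. A \emph{pair sum} is a finite sum of smooth one-variable functions, each evaluated at some $z_i$, $z_i+z_j$ or $z_i-z_j$. Every quadratic form is a pair sum. All estimates below are uniform over the paths considered.

\subsection{A Slow Oscillation}

\begin{claim}\label{cl:clock}
There are a pair sum $\Psi$ of $z=(w,p_1,p_2,r,s)$ with $\partial_s\Psi=s-r$, a point $z^0$, constants $\delta_0,\sigma>0$ and a nondecreasing function $\omega(t)=o(t)$ with the following properties. The $\delta_0$-paths from $z^0$ lie in one bounded set, on which $|s|\le2$. They satisfy $\int_0^t|\dot s|\le\omega(t)$. During any interval $[\tau,t]$, they spend time at least $\sigma(t-\tau)-\omega(t)$ in each of the regions $s\ge\frac12$ and $s\le-\frac12$.
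\end{claim}

\begin{proof}
\emph{The potential.} For $w>0$ put $\theta=w^{-2}$ and $\chi=e^{-1/w}=e^{-\sqrt\theta}$. Choose smooth functions $P_1,P_2$ on $\R$, zero for $w\le0$, with $|P_j'|\le\frac12$ and
\[
\sinh P_1(w)=\chi e^{-\sin\theta},\qquad \sinh P_2(w)=\chi e^{\sin\theta}\qquad\text{for small }w>0 .
\]
This is possible by a cutoff, since the right sides are flat at $w=0$. Let $\varphi_j(w)=w+P_j(w)$ and
\[
\Psi_0=\sum_{j=1}^2\int_{\varphi_j(w)}^{w+p_j}\bigl(\varphi_j^{-1}(y)-w\bigr)\,dy
+\bigl(e^r\sinh p_1-e^{-r}\sinh p_2\bigr)^2+\tfrac12(s-r)^2 .
\]
Each integral is a Fenchel--Young gap. It is nonnegative, vanishes when $p_j=P_j(w)$, and equals $-wp_j$ plus a function of $w$ and a function of $w+p_j$. The middle term expands into exponentials of multiples of $r$, $r\pm p_j$ and $p_1\pm p_2$. So $\Psi_0$ is a pair sum. Set $\Psi=\Psi_0+g(w)$, where $g$ is smooth, $g=0$ for $w\le0$, and $g'=2w^{-3}\chi^7$ for $w>0$.

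\emph{The valley.} For large $\theta$, the function $\Psi_0\ge0$ vanishes on the curve
\[
\gamma(\theta)=\bigl(w,P_1(w),P_2(w),\sin\theta,\sin\theta\bigr),\qquad w=\theta^{-1/2}.
\]
The derivatives $\gamma',\gamma''$ are bounded. Since $dw/d\theta=-w^3/2$, we have $|\gamma'|^2\ge2\cos^2\theta+w^6/4$. The Hessian $H$ of $\Psi_0$ at $\gamma(\theta)$ satisfies $H\gamma'=0$ and
\[
n^THn=\sum_{j=1}^2\frac{(n_{p_j}-P_j'n_w)^2}{\varphi_j'}
+2\bigl(2\chi n_r+O(1)n_{p_1}+O(1)n_{p_2}\bigr)^2+(n_s-n_r)^2 .
\]
Thus $n^THn\ge c\chi^2|n|^2$ when $n_w=0$, with a constant $c>0$. The same bound holds when $n\perp\gamma'$. Indeed, subtracting a multiple of $\gamma'$ makes $n_w=0$, preserves $n^THn$ and does not decrease $|n|$.

\emph{Following the valley.} Take $z^0=\gamma(\theta_0)$ with $\theta_0$ large, and then take $\delta_0$ small. By the implicit function theorem, a $\delta_0$-path can be written as $z=\gamma(\theta)+n$ with $n\perp\gamma'(\theta)$, for as long as $|\gamma'|^2-n^T\gamma''>0$. From now on $w$ and $\chi$ denote their values at $\gamma(\theta)$. We show that the inequalities
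\begin{equation}\label{eq:tube}
|n|<\chi^4,\qquad \delta_0e^{-t}<\chi^8 ,
\end{equation}
which hold initially, persist. Up to the first time that one fails, $n^T\gamma''=o(|\gamma'|^2)$ as $\theta\to\infty$, and Taylor's formula gives
\[
\gamma'\dot\theta+\dot n=-Hn-g'(w)e_w+O(\chi^8).
\]
Take the inner product with $\gamma'$ and use $\dot n^T\gamma'=-n^T\gamma''\dot\theta$. This gives $(|\gamma'|^2-n^T\gamma'')\dot\theta=\chi^7+O(\chi^8)$, so
\begin{equation}\label{eq:speed}
\tfrac12\chi^7\le|\gamma'|^2\dot\theta\le2\chi^7 .
\end{equation}
In particular $\theta$ increases and $|\frac{d}{dt}\log\chi|\le\chi^6$, which preserves the second inequality in \eqref{eq:tube}. The inner product with $n$ gives $\frac{d}{dt}|n|\le-c\chi^2|n|+O(w^{-3}\chi^7)$. At $|n|=\chi^4$ this is at most $-c\chi^6/2$, whereas $\frac{d}{dt}\chi^4=O(\chi^{10})$. So the first inequality persists too.

\emph{Time spent on each side.} The paths are therefore bounded, with $s=\sin\theta+O(\chi^4)$ and $\dot s=r-s+O(\chi^8)=O(\chi^4)$. By \eqref{eq:speed}, $\theta\to\infty$ uniformly, so $\int_0^t|\dot s|=o(t)$. Also by \eqref{eq:speed}, the turn $2\pi k\le\theta\le2\pi(k+1)$ lasts a time comparable to $T_k=e^{7\sqrt{2\pi k}}$. At least a fixed fraction $\sigma$ of it is spent in each of the two regions. An interval $[\tau,t]$ consists of complete turns and at most two incomplete ones. Since $T_{k+1}/T_k\to1$, we have $T_k=o(\sum_{j<k}T_j)$, so the incomplete turns last $o(t)$.
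\end{proof}

\subsection{Holding an Unstable Direction}

\begin{claim}\label{cl:saddle}
There is a pair sum $\Phi_1$ of the seven variables $(z,u_1,u_2)$ such that
\[
\Phi=\Phi_1(z,u_1,u_2)-\tfrac{15}2u_0^2-u_0(u_1-u_2)
\]
has a trap in $\R^8$.
\end{claim}

\begin{proof}
\emph{The matrix.} For constants $L,K>0$ to be chosen, put
\[
v(s)=(1,v_1,v_2)^T=(1,e^{Ls},e^{2Ls})^T,\qquad \lambda(s)=15+v_1-v_2,
\]
\[
A(s)=\begin{pmatrix}15&1&-1\\ 1&\lambda-\dfrac{1+Kv_2}{v_1}&K\\ -1&K&\lambda+\dfrac{1-Kv_1}{v_2}\end{pmatrix}.
\]
Then $Av=\lambda v$. Let $\rho(s)$ be the largest eigenvalue of $A$ on $v^\perp$. The part of $u^TAu$ that depends on $K$ is $-K(v_2u_1-v_1u_2)^2/(v_1v_2)$. On $v^\perp$ it vanishes only along $(v_1^2+v_2^2,-v_1,-v_2)$. Hence, as $K\to\infty$, $\rho$ decreases to the Rayleigh quotient of this vector, which is
\[
\rho_\infty=15-\frac{v_1-v_2}{v_1^2+v_2^2}=15+\frac{v_1-1}{v_1+v_1^3}.
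\]
The convergence is uniform for $|s|\le2$, by Dini's theorem. Both $\lambda=15+v_1-v_1^2$ and $\rho_\infty$ are at most $16$. As $L\to\infty$, we have $\lambda\to-\infty$ uniformly on $s\ge\frac12$ and $\rho_\infty\to-\infty$ uniformly on $s\le-\frac12$. Fix $L$ and then $K$ so that, for $|s|\le2$, both $\lambda$ and $\rho$ are at most $17$, and each is at most $17-20/\sigma$ on its region. Along the paths of Claim \ref{cl:clock},
\begin{equation}\label{eq:average}
\int_\tau^t\lambda(s),\ \int_\tau^t\rho(s)\ \le\ -3(t-\tau)+\frac{20}{\sigma}\,\omega(t).
\end{equation}

\emph{Linear decay.} Let $\Delta=\operatorname{diag}(0,1,2)$, so that $\dot v=L\dot s\Delta v$. Along one of these paths consider
\begin{equation}\label{eq:linear}
\dot u=\bigl(A(s)+L\dot s\Delta\bigr)u .
\end{equation}
Writing $u=av+y$ with $y\perp v$ turns this into $\dot av+\dot y=\lambda av+(A+L\dot s\Delta)y$. Inner products with $y$ and $v$ give
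\[
\frac{d}{dt}|y|\le(\rho+2L|\dot s|)\,|y|,\qquad \dot a=\lambda a+\frac{2\dot v^Ty}{|v|^2}.
\]
This system is triangular. By \eqref{eq:average} and $\int_0^t|\dot s|=o(t)$, the solutions of \eqref{eq:linear} obey
\begin{equation}\label{eq:decay}
|u(t)|\le Ce^{t/4-3(t-\tau)}|u(\tau)|,\qquad0\le\tau\le t .
\end{equation}

\emph{The potential.} Start from $\Psi(z)-\frac12u^T\bigl(A(s)+L(r-s)\Delta\bigr)u$. Its second term is a quadratic form in $u$ with constant coefficients, plus terms $h(\zeta)u_j^2$ with $\zeta\in\{r,s\}$ and $j\in\{1,2\}$. Replace each of the latter by $\tilde h(\zeta+u_j)+\tilde h(\zeta-u_j)-2\tilde h(\zeta)$, where $\tilde h''=h$. The result $\Phi$ has the required form. For bounded $z$ and small $u$,
\[
\nabla_z\Phi=\nabla\Psi+O(|u|^2),\qquad \nabla_u\Phi=-\bigl(A(s)+L(r-s)\Delta\bigr)u+O(|u|^3).
\]

Consider a $\delta$-path of $\Phi$ from $(z^0,0)$, with $\delta$ small. Follow it for as long as $|u|\le\sqrt\delta\,e^{-t/2}$ and $z$ is within distance $1$ of the bounded set of Claim \ref{cl:clock}. Then $z$ is an $O(\delta)$-path of $\Psi$, so it stays in that set. Moreover $\dot s=r-s+O(\delta e^{-t})$, so $u$ solves \eqref{eq:linear} up to an error $O(\delta e^{-t})$. Variation of constants and \eqref{eq:decay} give $|u(t)|=O(\delta e^{-3t/4})$. For small $\delta$ this is less than $\sqrt\delta\,e^{-t/2}$, so neither condition ever fails.
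\end{proof}

\subsection{Realization by Oscillators}

\begin{claim}\label{cl:stiff}
Let $Q\ge0$ be a quadratic form with null space $\Sigma$. Suppose $U$ is smooth, $\nabla U(\Sigma)\subset\Sigma$, and $U|_\Sigma$ has a trap of radius $R$. Then $U+\Lambda Q$ has a trap of radius $R+1$ for all large $\Lambda$.
\end{claim}

\begin{proof}
Write a $\delta$-path from the same base point as $x=y+n$, with $y\in\Sigma$ and $n\perp\Sigma$. While $|x|\le R+2$, we have $\nabla U(x)=\nabla U(y)+O(|n|)$. For large $\Lambda$ this gives $\frac{d}{dt}|n|\le-2|n|+\delta e^{-t}$, so $|n|\le\delta e^{-t}$. Then $y$ is an $O(\delta)$-path of $U|_\Sigma$. For small $\delta$ it follows that $|x|\le R+1$.
\end{proof}

We now prove Proposition \ref{prop:counter} in three steps. We use the fact that a quadratic form invariant under $x\mapsto x+t\ones$ is a linear combination of the squares $(x_\beta-x_\alpha)^2$.

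\emph{Step 1: functions of differences.} Index the coordinates of $\R^{15}$ by $\alpha\in\{0,\pm1,\dots,\pm7\}$. For $\alpha\ne0$ put $\xi_\alpha=(x_\alpha-x_{-\alpha})/\sqrt2$, and let
\[
m=\frac1{14}\sum_{\alpha\neq0}x_\alpha,\qquad u_0=\sqrt{\tfrac{14}{15}}\,(m-x_0),\qquad Q_1=\sum_{i=1}^7(x_i+x_{-i}-2m)^2 .
\]
The null space $\Sigma_1$ of $Q_1$ has orthonormal coordinates $\xi_1,\dots,\xi_7$, $u_0$ and $\ones^Tx/\sqrt{15}$. Identify $(\xi_1,\dots,\xi_7)$ with $(z,u_1,u_2)$. Then $\Phi$ is a function on $\R^{15}$ with gradient in $\Sigma_1$. It has a trap on $\Sigma_1$, because the extra coordinate moves by at most $\delta$ along a $\delta$-path.

Every term of $\Phi_1$ can be written as $h(\xi_\alpha-\xi_\beta)$ with $\alpha,\beta$ distinct and nonzero. Replace it by
\[
\tfrac12h\bigl(\sqrt2(x_\alpha-x_\beta)\bigr)+\tfrac12h\bigl(\sqrt2(x_{-\beta}-x_{-\alpha})\bigr),
\]
which has the same value and gradient at points of $\Sigma_1$. Add a large multiple of $Q_1$. By Claim \ref{cl:stiff}, we obtain a function with a trap, of the form
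\[
U(x)=\sum_{\alpha<\beta}W_{\alpha\beta}(x_\beta-x_\alpha).
\]
Only $-\frac{15}2u_0^2-u_0(u_1-u_2)$ involves $x_0$. Therefore $\partial_0\partial_\alpha U\ge1-\sqrt{7/15}>0$ for $\alpha\neq0$. In other words, the terms of $U$ that involve $x_0$ have negative second derivative.

\emph{Step 2: fixing the other signs.} Take four copies $x^1,\dots,x^4\in\R^{15}$, which gives $60$ vertices $(\alpha,k)$. Let
\[
Q_2=\sum_{k=1}^3|x^{k+1}-x^k|^2-2\eta\sum_{k=1}^2\ \sum_{\substack{\alpha<\beta\\ \alpha,\beta\ne0}}(x^{k+2}_\alpha-x^k_\alpha)(x^{k+2}_\beta-x^k_\beta).
\]
For small $\eta>0$ this form is nonnegative, and its null space is the diagonal $x^1=\dots=x^4$. The gradient of $\sum_kU(x^k)$ is tangent to the diagonal, where its flow is that of $U$. By Claim \ref{cl:stiff}, $V=\sum_kU(x^k)+\Lambda Q_2$ has a trap of some radius $R$ independent of the large constant $\Lambda$. Expand $Q_2$ using
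\[
-2(p'-p)(q'-q)=(p-q)^2+(p'-q')^2-(p-q')^2-(p'-q)^2 .
\]
Then $V=\sum_{ij\in E(G)}W_{ij}(x_j-x_i)$ for a graph $G$ with the following four kinds of edges. For large $\Lambda$, the stated signs hold on $[-2R,2R]$.
\begin{center}
\begin{tabular}{llcl}
edge & indices & sign of $W_{ij}''$\quad & distance in Step 3\\ \hline
$(\alpha,k),(\beta,k)$ & $\alpha\ne\beta$, both nonzero\quad & $+$ & $[0.01b,\,0.14b]$\\
$(\alpha,k),(\alpha,k+1)$\quad & any $\alpha$ & $+$ & $0.6b$\\
$(\alpha,k),(\beta,k+2)$ & $\alpha\ne\beta$, both nonzero & $-$ & $[1.06b,\,1.34b]$\\
$(0,k),(\alpha,k)$ & $\alpha\ne0$ & $-$ & $[\pi-1.87b,\,\pi-0.53b]$
\end{tabular}
\end{center}

\emph{Step 3: placing the vertices on the circle.} With $a_k=0.6\,b\,(k-\frac52)$, put
\[
\phi^*_{(\alpha,k)}=a_k+\frac{\alpha b}{100}\quad(\alpha\ne0),\qquad \phi^*_{(0,k)}=\pi-a_k .
\]
The resulting circular distances $d_{ij}$ are listed in the table. They lie in $(0,b)$ when $W_{ij}''>0$, and in $(b,\pi)$ when $W_{ij}''<0$. Orient each edge $i\to j$ so that $\phi_j^*-\phi_i^*\equiv d_{ij}\pmod{2\pi}$, and write its term as $W_{ij}(x_j-x_i)$. The directed cycles
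\[
(\alpha,1)\to\dots\to(\alpha,4)\to(0,4)\to\dots\to(0,1)\to(\alpha,1),\qquad\alpha\ne0,
\]
share a vertex and cover all vertices. So $G$ is strongly connected, and every edge lies on a directed cycle. Summing one such cycle for each edge gives numbers $c_{ij}>0$ whose inflow and outflow agree at every vertex.

For a small $\kappa>0$, define
\[
f_{ij}(d_{ij}+\kappa y)=c_{ij}+\kappa W_{ij}'(y),\qquad |y|\le2R .
\]
This is a smooth positive function. It has positive derivative on a compact subinterval of $(0,b)$, or negative derivative on a compact subinterval of $(b,\pi)$. Extend it smoothly to $[0,\pi]$, linear near both endpoints and zero at them, with $f_{ij}'>0$ on $[0,b)$ and $f_{ij}'<0$ on $(b,\pi]$. Its odd periodic extension is a $C^\infty$ member of $\mathcal F_b$.

Substitute $\phi=\phi^*+\kappa x$ in \eqref{eq:model}. For $|x|\le R$ the constants $c_{ij}$ cancel at each vertex, and the equation becomes $\dot x=-\nabla V(x)$. Since $V$ has a trap, an open set of initial conditions stays within $\kappa R$ of $\phi^*$ for all $t\ge0$. For small $\kappa$, this region is at a positive distance from $E_{\ones}$. \qed

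\begin{thebibliography}{99}

\bibitem{SS} A. Sarlette and R. Sepulchre, ``Synchronization on the circle,'' arXiv:0901.2408 (2009).

\bibitem{MT} E. Mallada and A. Tang, ``Synchronization of weakly coupled oscillators: coupling, delay and topology,'' arXiv:1303.7248; J. Phys. A \textbf{46}, 505101 (2013). Statements and numbering refer to the arXiv version.

\bibitem{MP} P. Monz\'on and F. Paganini, ``Global considerations on the Kuramoto model of sinusoidally coupled oscillators,'' Proc. IEEE Conference on Decision and Control (2005).

\bibitem{GLPR} B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet, ``A mathematical perspective on transformers,'' Bull. Amer. Math. Soc. \textbf{62} (2025).

\bibitem{CRMB} C. Criscitiello, Q. Rebjock, A. D. McRae and N. Boumal, ``Synchronization on circles and spheres with nonlinear interactions,'' arXiv:2405.18273.

\bibitem{Shub} M. Shub, \emph{Global Stability of Dynamical Systems} (Springer, 1987).

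\bibitem{MB} A.-A. Mu\c{s}at and N. Boumal, ``A non-autonomous center-stable set theorem for saddle avoidance in optimization,'' arXiv:2603.02782 (2026).

\bibitem{GMT} A. Gushchin, E. Mallada and A. Tang, ``Phase-coupled oscillators with plastic coupling: synchronization and stability,'' arXiv:1602.07012 (2016).

\bibitem{Freeman} R. A. Freeman, ``A global attractor consisting of exponentially unstable equilibria,'' Proc. American Control Conference (2013).

\bibitem{MFT} E. Mallada, R. A. Freeman and A. Tang, ``Distributed synchronization of heterogeneous oscillators on networks with arbitrary topology,'' arXiv:1405.6467 (2014).

\bibitem{OSM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' IEEE Trans. Automat. Control \textbf{49}, 1520 (2004).

\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. (Prentice Hall, 2002), Chap. 4.

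\bibitem{PP} I. Panageas and G. Piliouras, ``Gradient descent only converges to minimizers: non-isolated critical points and invariant regions,'' Proc. Innovations in Theoretical Computer Science (2017).

\bibitem{Loj} S. {\L}ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' Seminari di Geometria 1982--1983 (Bologna, 1984).

\bibitem{PdM} J. Palis and W. de Melo, \emph{Geometric Theory of Dynamical Systems} (Springer, 1982).

\bibitem{Berry} M. V. Berry, ``Transitionless quantum driving,'' J. Phys. A \textbf{42}, 365303 (2009).

\end{thebibliography}

\end{document}
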